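# A Short Convergence Proof for Nonsmooth $H_\infty$ Synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract—** We give an elementary proof that accumulation points of the first-order $H_\infty$ synthesis algorithm of Apkarian and Noll are critical. The data are assumed twice continuously differentiable in the controller parameters. Variant II, with Armijo backtracking, needs only that mesh refinement recover the objective in the limit. Variant I is treated under a quantitative mesh rule, which covers finite eigenvalue optimization and uniform grids on the frequency circle. A counterexample shows that the original mesh axioms and line search inequality do not suffice for variant I. The convergence proof uses Taylor's formula and two Rayleigh quotient estimates, and requires no continuity of optimality functions or search directions.

**Index Terms—** $H_\infty$ synthesis, maximum eigenvalue function, semi-infinite optimization, Clarke subdifferential, global convergence.

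## I. INTRODUCTION

This paper concerns the descent method of Apkarian and Noll [1] for $H_\infty$ synthesis with structured controllers. The method computes a step on a finite frequency mesh and refines the mesh if the true objective does not decrease enough. Variant I selects its direction by means of eigenvalue gaps, while variant II minimizes a local model. The main theoretical assertion of [1] is that, from any starting point, every accumulation point of the iterates is critical.

The original argument follows Polak's theory of algorithms [2]. For variant I it imports a descent theorem of Oustry [3], extended to nonconvex problems in [4], and tracks eigenvalue gaps along convergent sequences. For variant II it dualizes the local model and argues that its value and minimizer are continuous, which requires regrouping eigenspaces as eigenvalues coalesce. A further construction passes to infinitely many frequencies.

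None of these steps is needed here. Near a noncritical point, a single fixed displacement makes the local model uniformly negative, on every mesh containing a peak frequency. Completing a square turns this into a decrease of the discretized objective. The estimate depends on the distance from the *largest* eigenvalue to the discarded part of the spectrum, so eigenvalues may coalesce freely.

For variant II we obtain the assertion of [1] without its finiteness hypothesis (H) and its descent axiom (iii). For variant I we replace the mesh axioms of [1] by an explicit rule, which they do not imply. Some change is unavoidable: with the line search specified only by its printed inequality, variant I can converge to a noncritical point although all those axioms hold.

Related convergence theories include the multidisk extension [5] and the trust region bundle method [6]. Short analyses are known for composite methods based on the full linearization [7] or on Taylor-like models [8], and for Goldstein's method in state feedback [9]. These concern other search directions. The model of [1] is only a minorant of the linearization, and it changes with the mesh.

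Several of our ingredients are classical. Enlarged subdifferentials come from [10] and [3]. Lemma 1 is a one-sided quadratic perturbation bound in the spirit of [11], [12]. Testing a model at a fixed descent displacement is a familiar device, and the final monotonicity argument is that of [2] and [1, Prop. 1]. Our contribution is to combine them into a direct proof with explicit dependence on the mesh.

Section II states the problem. Section III contains the convergence proof and verifies the mesh rules for the $H_\infty$ norm. Section IV gives the counterexample.

## NOTATION

We write $\mathbb S_m$ for the Hermitian $m\times m$ matrices and $\lambda_1$ for the largest eigenvalue. Vectors carry the Euclidean norm and matrices the spectral norm. The closed ball of radius $\rho$ about $x$ is $B(x,\rho)$. For locally Lipschitz $f$, Clarke's directional derivative [13] is
$$f^\circ(\bar x;e)=\limsup_{x\to\bar x,\ s\downarrow0}\frac{f(x+se)-f(x)}{s}.$$
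By definition, $\bar x$ is *critical*, written $0\in\partial f(\bar x)$, if $f^\circ(\bar x;e)\ge0$ for all $e$.

## II. $H_\infty$ SYNTHESIS

Let $x\in\mathbb R^n$ collect the controller parameters, and let $\mathcal G(x,s)$ be the stable closed-loop transfer matrix. Then $\|\mathcal G(x,\cdot)\|_\infty^2$ has the form
$$f(x)=\max_{\omega\in W}\lambda_1\big(F(x,\omega)\big),\tag{1}$$
with $W=\mathbb R\cup\{\infty\}$ and $F(x,\omega)=\mathcal G(x,j\omega)\mathcal G(x,j\omega)^H$.

We study (1) under the following standing assumption, in which primes denote derivatives in $x$.

**(A)** $W$ is a compact metric space, and $F:\mathbb R^n\times W\to\mathbb S_m$, $F'$ and $F''$ are jointly continuous.

As in [1], the data are defined on all of $\mathbb R^n$. Open sets of stabilizing controllers are discussed in Section III-F.

A *peak* at $x$ is a frequency attaining the maximum in (1). A *mesh* is a nonempty finite set $\Omega\subset W$, and it is *admissible at $x$* if it contains a peak. Put
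$$F_\Omega(x)=\operatorname{diag}\big(F(x,\omega)\big)_{\omega\in\Omega},\qquad f_\Omega=\lambda_1\circ F_\Omega .$$
Thus $f_\Omega\le f$, with equality wherever $\Omega$ is admissible. Hypothesis (H) of [1] says that there are finitely many peaks at each $x$, and the meshes used there contain them all. We require only one.

## III. FIRST-ORDER DESCENT METHOD

### A. Preparation

Let $L(x)$ be the maximum of $1,\|F\|,\|F'\|,\|F''\|$ over $B(x,1)\times W$. This is a continuous function of $x$. Since a block diagonal matrix has the norm of its largest block, the same bounds hold for every $F_\Omega$. In particular, $f$ and all the $f_\Omega$ have a common Lipschitz constant on each ball.

Fix $x$, a mesh $\Omega$ admissible at $x$, and $L\ge L(x)$. Write $X=F_\Omega(x)$ and $E(h)=F_\Omega'(x)h$. Taylor's formula gives
$$\big|f_\Omega(x+h)-\lambda_1(X+E(h))\big|\le\tfrac L2\|h\|^2\qquad(\|h\|\le1).\tag{2}$$

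Let $f(x)=\mu_1>\dots>\mu_r$ be the distinct eigenvalues of $X$, and adopt the convention $\mu_{r+1}=\mu_r-1$. Define the *depths* and *gaps*
$$\beta_i=\mu_1-\mu_i,\qquad \Delta_i=\mu_i-\mu_{i+1}.$$
Then
$$\beta_1=0,\qquad \beta_{i+1}=\Delta_1+\dots+\Delta_i\le3L,\qquad \beta_{r+1}\ge1 .$$

Let the columns of $Q_i$ be an orthonormal basis of the sum $V_i$ of the eigenspaces of $\mu_1,\dots,\mu_i$. The $i$th enlarged subdifferential is the compact convex set
$$S_i=\{F_\Omega'(x)^*(Q_iYQ_i^H):\ Y\succeq0,\ \operatorname{Tr}Y=1\}.$$
Its support function is
$$\phi_i(h)=\max\{v^HE(h)v:\ v\in V_i,\ \|v\|=1\},$$
and $|\phi_i(h)|\le L\|h\|$. Let $g_i$ be the point of $S_i$ nearest the origin, and put $d_i=\|g_i\|\le L$. The Cauchy–Schwarz and projection inequalities give
$$\phi_i(h)\ge-d_i\|h\|,\qquad \phi_i(-g_i)=-d_i^2.\tag{3}$$

### B. Eigenvalue optimization

**Lemma 1:** For $1\le i\le r$ and $\|h\|\le1$,
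$$f_\Omega(x+h)-f(x)\le\phi_i(h)+\frac{6L^2\|h\|^2}{\beta_{i+1}}.$$

*Proof:* Put $Z=E(h)-\phi_i(h)I$, so that $\|Z\|\le2L\|h\|$. Write a unit vector as $u=v+w$ with $v\in V_i$ and $w\perp V_i$. Since $v^HZv\le0$,
$$u^HZu=v^HZv+v^HZw+w^HZu\le2\|Z\|\,\|w\|.$$
Also $u^HXu\le f(x)-\beta_{i+1}\|w\|^2$. Adding and completing the square,
$$u^H(X+E(h))u-f(x)-\phi_i(h)\le2\|Z\|\,\|w\|-\beta_{i+1}\|w\|^2\le\frac{4L^2\|h\|^2}{\beta_{i+1}}.$$
Maximize over $u$ and apply (2), noting that $L/2\le2L^2/\beta_{i+1}$. ∎

For a step $th$, call $\pi=f_\Omega(x+th)-f(x)$ the *predicted change*. Variant I is based on the quantity [1, (18)]
$$M=\max_{1\le i\le r}\Delta_id_i^2 .$$

**Step I.** If $M>0$, take a maximizing index $i$ and put $h=-g_i/d_i$. Choose any $t\in(0,R]$ with $\pi\le-\kappa(x)M$.

Here $R\ge1$ is fixed, and $\kappa$ is any positive continuous function small enough for such a $t$ always to exist. For example, $\kappa(x)=1/(24L(x)^2)$ works. Indeed, with $L=L(x)$ and $t=\beta_{i+1}d_i/(12L^2)\le1/4$, Lemma 1 and (3) give
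$$\pi\le-\frac{\beta_{i+1}d_i^2}{24L^2}\le-\frac{M}{24L^2}.\tag{4}$$

### C. Descent by a local model

Fix $\delta>0$ and $0<\tau_1<1$. In our notation the optimality function [1, (19)] is
$$\theta=\min_{h\in\mathbb R^n}\ \max_{1\le i\le r}\Big\{\phi_i(h)-\beta_i+\tfrac\delta2\|h\|^2\Big\}.\tag{5}$$
The minimizer is unique by strong convexity, and testing $h=0$ shows that $\theta\le0$.

**Step II.** If $\theta<0$, let $h$ be the minimizer in (5). Take the largest $t\in\{1,\frac12,\frac14,\dots\}$ with $\pi<\tau_1t\theta$.

This is the line search of [1, Sec. VI-D]. The proof is the same if the test is non-strict. The next lemma shows that $\theta$ controls both steps.

**Lemma 2:** Suppose $\theta\le-\epsilon$, where $0<\epsilon\le1$. There is $c_0>0$, depending only on $\epsilon,L,\delta,\tau_1$, such that:

a) Step II terminates, with $\|h\|\le2L/\delta$ and $\pi\le-c_0$;

b) $M\ge c_0/(m|\Omega|)$.

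*Proof:* Put $\sigma=(1-\tau_1)\epsilon/2$, and let $\nu$ be the last index with $\beta_\nu\le\sigma$. Since $\beta_1=0$ and $\beta_{r+1}\ge1$, we have $1\le\nu\le r$ and $\beta_{\nu+1}>\sigma$.

a) The term $i=1$ in (5) gives $-L\|h\|+\frac\delta2\|h\|^2\le0$, so $\|h\|\le b:=2L/\delta$. The term $i=\nu$ gives $\phi_\nu(h)\le\theta+\sigma$. For
$$0<t\le t_*:=\min\{1,\ 1/b,\ \sigma^2/(6L^2b^2)\},$$
Lemma 1 therefore yields
$$f_\Omega(x+th)-f(x)<t(\theta+\sigma)+\frac{6L^2b^2t^2}{\sigma}\le t(\theta+2\sigma)\le\tau_1t\theta .$$
So backtracking ends with $t\ge t_*/2$, and $\pi\le-\tau_1\epsilon t_*/2$.

b) For each $i$, (3) and (5) give $-\epsilon\ge\theta\ge-\beta_i-d_i^2/(2\delta)$. Hence $d_i^2\ge\delta\epsilon$ for $i\le\nu$. Consequently
$$m|\Omega|\,M\ge\sum_{i\le\nu}\Delta_id_i^2\ge\delta\epsilon\,\beta_{\nu+1}\ge\delta\epsilon\sigma .$$
Take $c_0=\min\{\tau_1\epsilon t_*/2,\ \delta\epsilon\sigma\}$. ∎

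### D. The semi-infinite case

Near a noncritical point, the hypothesis of Lemma 2 holds on all admissible meshes at once.

**Lemma 3:** If $0\notin\partial f(\bar x)$, there are a closed ball $U$ about $\bar x$ and $\epsilon\in(0,1]$ such that $\theta\le-\epsilon$ for every $x\in U$ and every mesh admissible at $x$.

*Proof:* Choose a unit vector $e$ and $a\in(0,1]$ with $f^\circ(\bar x;e)<-2a$. By the definition of $f^\circ$, there are a closed ball $U$ about $\bar x$ and $s_0\in(0,1]$ such that
$$f(x+se)\le f(x)-2as\qquad(x\in U,\ 0<s\le s_0).$$
Put $L=\max_UL(x)$ and $s=\min\{s_0,\,2a/(L+\delta)\}$.

Let $x\in U$ and let $\Omega$ be admissible at $x$. Every unit vector $v\in V_i$ satisfies $v^HXv\ge\mu_i$. Using (2) and $f_\Omega\le f$, we obtain for every $i$
$$\mu_i+\phi_i(se)\le\lambda_1\big(X+E(se)\big)\le f(x+se)+\tfrac L2s^2\le\mu_1-2as+\tfrac L2s^2 .$$
Testing (5) at $h=se$ gives $\theta\le-2as+\frac{L+\delta}2s^2\le-as$. Take $\epsilon=as$. ∎

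### E. First-order algorithm and its convergence

The two variants of [1, Sec. VI-F] can be stated together. We count only accepted steps as iterations.

> **First-order algorithm, variants I and II**
>
> 0) Fix $0<\tau_2<1$ and a starting point.
> 1) At the iterate $x_k$, select an admissible mesh $\Omega$.
> 2) Stop if $M=0$ (variant I) or $\theta=0$ (variant II).
> 3) Compute $y=x_k+th$ and $\pi$ by Step I or Step II, respectively.
> 4) If $f(y)-f(x_k)\le\tau_2\pi$, set $x_{k+1}=y$, increase $k$ and go to 1. Otherwise pass to the next admissible mesh and go to 2.

We use the following mesh rules for variants I and II, respectively.

**(R1)** There are meshes $\Gamma_1,\Gamma_2,\dots$ and an integer $q$ such that, at every iterate, the $\ell$th mesh tried consists of $\Gamma_\ell$ and at most $q$ further frequencies. Moreover, $|\Gamma_\ell|\,(f-f_{\Gamma_\ell})\to0$ uniformly on compact sets.

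**(R2)** If infinitely many meshes $\Omega_1,\Omega_2,\dots$ are tried at one iterate, then $f_{\Omega_\ell}\to f$ pointwise.

Axiom (iv) of [1] asks that each value $\lambda_1(F(x,\omega))$ be approximated by values at mesh frequencies, locally uniformly in $x$. Taking $\omega$ to be a peak shows that it implies (R2). If $W$ is finite, as in ordinary eigenvalue optimization, both rules hold with $\Omega=W$.

**Theorem 1:** Assume (A). From an arbitrary starting point, run variant I under (R1) or variant II under (R2). At every noncritical iterate, a step is accepted after finitely many trials. Thus, if the sequence of iterates is finite, its last element is critical. If it is infinite, every accumulation point is critical.

*Proof:* Let $\bar x$ be any noncritical point, and take $U$ and $\epsilon$ from Lemma 3. Apply Lemma 2 with $L=\max_UL(x)$, and note that $\min_U\kappa>0$. We obtain $c>0$ such that, at every $x\in U$ and on every admissible mesh, the algorithm does not stop and
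$$\pi\le-c/|\Omega|\quad\text{(variant I)},\qquad\quad \pi\le-c\quad\text{(variant II)}.\tag{6}$$
All trial points $y$ generated from $U$ lie in one closed ball $T$. Since $f(y)-f(x)=\pi+f(y)-f_\Omega(y)$, a trial is accepted whenever
$$\max_T\,(f-f_\Omega)\le(1-\tau_2)|\pi|.\tag{7}$$

In variant II, suppose the trials at some $x\in U$ never end. The convergence in (R2) is uniform on $T$, because the functions have a common Lipschitz constant. Then (6) implies (7) for a late enough trial, a contradiction. So a step is accepted, and it lowers $f$ by at least $\tau_2c$.

In variant I, use (R1) to fix $\ell_0$ with
$$(|\Gamma_{\ell_0}|+q)\max_T\,(f-f_{\Gamma_{\ell_0}})\le(1-\tau_2)c .$$
By (6) and (7), at any $x\in U$ a step is accepted no later than trial $\ell_0$. It lowers $f$ by at least $\tau_2c/(q+\max_{\ell\le\ell_0}|\Gamma_\ell|)$.

In both variants, then, each iterate in $U$ has a successor at which $f$ is lower by a fixed positive amount. Taking $\bar x$ to be an iterate proves the first assertion.

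Finally, suppose the noncritical point $\bar x$ is an accumulation point of an infinite sequence of iterates. The values $f(x_k)$ decrease, so they converge to $f(\bar x)$. But they drop by a fixed amount at each of the infinitely many visits to $U$, which is impossible. ∎

*Remark (stopping).* If the mesh contains all peaks, as in [1], the algorithm also stops at every critical iterate. By [13, Thm. 2.8.2], $\partial f(x)$ is the convex hull of the gradients of $u^HF(\cdot,\omega)u$ at $x$, taken over peaks $\omega$ and unit leading eigenvectors $u$. These gradients lie in $S_1$. So criticality gives $0\in S_1\subset S_i$ for all $i$, and hence $M=\theta=0$.

*Remark (depths in place of gaps).* If $M$ is replaced by $\max_i\beta_{i+1}d_i^2$, then (4) remains valid. The proof of Lemma 2 bounds the new quantity below by $\beta_{\nu+1}d_\nu^2\ge\delta\epsilon\sigma$. The factor $|\Omega|$ disappears from (6), so Theorem 1 holds for this modification of variant I under (R2) alone.

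### F. Practical aspects

We now verify the hypotheses for the $H_\infty$ norm. Parametrize the frequency circle by $\omega=\tan\varphi$, and let $\Gamma_\ell$ consist of $2^\ell$ nodes equally spaced in $\varphi$ over one period.

**Proposition 1:** Let
$$\mathcal G(x,s)=\mathcal C(x)(sI-\mathcal A(x))^{-1}\mathcal B(x)+\mathcal D(x),$$
where the four matrices are of class $C^2$ and $\mathcal A(x)$ is Hurwitz for all $x$. Then (A) holds. Both (R1) and (R2) hold if the $\ell$th mesh is $\Gamma_\ell$ together with one peak or, under (H), with all peaks.

*Proof:* The identity
$$(j\omega I-\mathcal A)^{-1}=\cos\varphi\,(j\sin\varphi\,I-\cos\varphi\,\mathcal A)^{-1}$$
shows that $F$ is periodic in $\varphi$ and jointly $C^2$ in $(x,\varphi)$, including at $\omega=\infty$. This gives (A).

Let $u$ be a unit leading eigenvector at a peak $\varphi^*$. The function $\varphi\mapsto u^HF(x,\tan\varphi)u$ attains its maximum $f(x)$ at $\varphi^*$, so its derivative vanishes there. Evaluating it at the nearest node gives
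$$0\le f(x)-f_{\Gamma_\ell}(x)=O(4^{-\ell}),$$
uniformly for $x$ in compact sets. Hence $|\Gamma_\ell|(f-f_{\Gamma_\ell})\to0$ uniformly on such sets.

It remains to bound the number of peaks under (H). If $\mathcal A$ has order $N$, the finite peaks are exactly the real zeros of
$$|\det(j\omega I-\mathcal A(x))|^{2m}\,\det\big(f(x)I-F(x,\omega)\big).$$
This is a polynomial in $\omega$ of degree at most $2mN$, and it is nonzero by (H). So $q=2mN+1$ suffices. ∎

*Remark (stabilizing controllers).* Suppose the data are defined only on an open set $\mathcal O$. Put $\rho(x)=\min\{1,\frac12\operatorname{dist}(x,\mathbb R^n\setminus\mathcal O)\}$. Admit only trial points in $B(x,\rho(x))$, and define $L(x)$ on this ball. Multiply $t_*$, the step used for (4), and the sample choice of $\kappa$ by $\rho(x)$. In Lemma 3 take $U\subset\mathcal O$ and $s_0\le\min_U\rho$. With the compact set $T=\bigcup_{x\in U}B(x,\rho(x))\subset\mathcal O$, the same proof gives Theorem 1 for accumulation points in $\mathcal O$. No claim is made about points on the stability boundary.

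## IV. A COUNTEREXAMPLE FOR VARIANT I

Besides (H) and (iv), the analysis in [1] assumes axiom (iii): if $s_\ell(x)$ is the trial point produced at a noncritical $x$ on the $\ell$th mesh, then
$$\limsup_{\ell\to\infty}f(s_\ell(x))<f(x).$$
We show that these three conditions cannot replace (R1) in Theorem 1. The example uses the freedom that Step I leaves in the choice of $t$, and it does not exclude convergence under a more restrictive line search.

*Example.* For $x\in\mathbb R$, let
$$\mathcal G(x,s)=\frac1{s+1}\operatorname{diag}\big(1+x,\ (1-x)s\big).$$
With $\xi=1/(1+\omega^2)\in[0,1]$, we have
$$F=\operatorname{diag}\big((1+x)^2\xi,\ (1-x)^2(1-\xi)\big),\qquad f(x)=(1+|x|)^2 .$$
The only critical point is $0$. All peaks lie in $\{0,\infty\}$, so (H) holds.

Choose an integer $p\ge9\max_{[1/4,1/2]}\kappa$, and put $\eta_\ell=2^{-\ell-4}$ for $\ell\ge1$. Let $\Gamma_\ell$ consist of the frequencies $\omega\ge0$ for which $\xi$ is a multiple of $\eta_\ell/p$ in $[\eta_\ell,1]$. These meshes are nested and their $\xi$-values become dense in $[0,1]$, so (iv) holds. They contain the peak when $x>0$. For $x\le0$ we add $\omega=\infty$.

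Let $x\in[\frac14,\frac12]$ and $\Omega=\Gamma_\ell$. The first diagonal entries run from $\eta_\ell f(x)$ to $f(x)$ with spacing $\eta_\ell f(x)/p$. The second run, with smaller spacing, from $0$ to $(1-x)^2(1-\eta_\ell)\ge\eta_\ell f(x)$. Hence $\Delta_i\le\eta_\ell f(x)/p$ for $i<r$.

At $\omega=0$ the second entry vanishes identically in $x$, so $d_r=0$. Each $S_i$ is an interval containing $2(1+x)\in(0,3]$, so $d_i\le3$ and the search direction is $h=-1$. Therefore
$$\kappa(x)M\le\eta_\ell f(x),$$
and Step I permits both of the following choices.

- The *long step* $t=2x$ leads to $-x$, with $\pi=-\eta_\ell f(x)$. It is rejected, because $f(-x)=f(x)$.
- The *short step* $t=4\eta_\ell$ leads to a positive point, with $\pi=f(x-t)-f(x)\le-8\eta_\ell\le-\eta_\ell f(x)$. It is accepted.

Put $x_k=\frac14+2^{-k-1}$ for $k\ge1$. At $x_k$, use the long step for $\ell<k$ and the short step for $\ell=k$. For all other pairs $(x,\ell)$, minimize $f_\Omega(x+th)$ over $0<t\le R$.

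At each fixed $x\ne0$ the direction points toward $0$, and the exact line search is used for all large $\ell$. Since $f_{\Gamma_\ell}\to f$ uniformly on compact sets, axiom (iii) holds. Yet the algorithm started at $x_1=\frac12$ generates precisely the points $x_k$, which converge to the noncritical point $\frac14$. □

In this example $|\Gamma_\ell|(f-f_{\Gamma_\ell})\le pf$. So the convergence to zero required in (R1) cannot be weakened to local boundedness.

## V. CONCLUSION

Convergence of the Apkarian–Noll method follows from two estimates. Lemma 3 makes the local model uniformly negative near a noncritical point, and Lemma 1 converts this into descent. In variant II the guaranteed decrease is independent of the mesh, so any consistent refinement suffices. In variant I the guarantee loses a factor equal to the number of mesh frequencies. Uniform grids on the frequency circle compensate for this loss, and replacing gaps by depths removes it.
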